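\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}[thm]{Assumption}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sopt}{\sigma^2_{\mathrm{opt}}}

\title{Optimal selection probabilities for Gibbs samplers\\ on discrete Markov random fields of bounded degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

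\begin{document}
\maketitle

\begin{abstract}
We consider random scan Gibbs samplers whose selection probabilities are chosen to minimise the asymptotic variance of a given function. For product targets the minimum obeys a bound that does not involve the dimension. We determine when this bound survives dependence, for finite-valued Markov random fields of bounded degree whose conditional laws have irreducible Gibbs samplers and nonzero marginals bounded below. It holds up to a constant, for all functions and all conditionings, if and only if the susceptibility is bounded over all conditionings. This gives exact thresholds for the ferromagnetic Ising and hard-core models. For additive functions, and under a local extendability condition, a coordinate can be drawn from suitable selection probabilities in constant expected time.
\end{abstract}

\section{Introduction}

A Markov chain Monte Carlo run is often made in order to estimate a particular expectation $\pi(f)$. The target $\pi$ may have a very large number $d$ of coordinates, of which $f$ involves only a few. If $f$ depends on one coordinate, the random scan Gibbs sampler with uniform selection probabilities can change $f$ only once in $d$ steps on average, and its asymptotic variance is at least $d\Var_\pi f$. One would like to remove this factor $d$ by a better choice of the selection probabilities $\alpha=(\alpha_1,\dots,\alpha_d)$.

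{\L}atuszy\'nski and Rosenthal \cite[Section 7]{LR} studied this choice for product targets and linear functions $f(x)=\sum_i a_ix_i$. Their rule makes $\alpha_i$ proportional to $|a_i|$ times the scale $s_i$ of coordinate $i$. It leads to an asymptotic variance of order $(\sum_i|a_i|s_i)^2$, in which $d$ does not appear. They asked how robust their conclusions are when the product assumption is dropped.

To see the difficulty, let $f(x)=x_1$. Updating $x_1$ alone samples the wrong distribution, so its neighbours must be updated as well, and then their neighbours. In a typical sparse graphical model the number of coordinates at distance $r$ grows exponentially in $r$. All of them have to share a total probability of one, and which of them matter to $x_1$ depends on the values of those in between.

Non-uniform selection probabilities have been studied in \cite{LWK, LC, CLR, Power}, and the ergodicity of algorithms that adapt them in \cite{LR, LRR}. Scans directed at a particular function were proposed in \cite{WM}, and optimised through Dobrushin's influence bounds in \cite{MM}. Local algorithms other than the Gibbs sampler are also available, for example on graphs of subexponential growth \cite{AJ}. We know of no earlier result that identifies the dependent targets for which weighting makes the asymptotic variance dimension-free.

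We give such a result for finite-valued Markov random fields of bounded degree, under the standard non-degeneracy conditions of Assumption~\ref{ass}. The deciding quantity is the \emph{susceptibility} $\chi$, the largest sum of the covariances between one coordinate and all coordinates, maximised over conditionings. Our main tool is the inequality
\begin{equation}\label{intro}
|\Cov(f,g)|\;\le\;C\,\Big(\sum_i\sqrt{\E\Var(f\mid X_{-i})}\Big)\,\max_j\sqrt{\E\Var(g\mid X_{-j})},
\end{equation}
which we prove with $C$ depending only on $\chi$, the degree and the lower bound on the marginals. It shows that the product bound on the optimal variance holds for every $f$, up to a constant. Conversely, if $\chi$ is large then, under some conditioning, a function of one coordinate has asymptotic variance at least of order $\chi^2$ for every $\alpha$.

Bounded susceptibility is the $\ell^\infty$ form of spectral independence \cite{ALO}. It is known to give optimal mixing of the uniform scan \cite{CLV21}, and it has been verified for many models well beyond Dobrushin's condition, under which covariance estimates related to (\ref{intro}) are classical \cite{Follmer}. Our proof uses the random revealing of coordinates from \cite{CLV21, CE}, a finite-range recursion in the spirit of \cite{CLMM}, and a commutator estimate of the kind used in \cite{SZ}. Two further steps deal with exponential growth of the graph. We show that bounded susceptibility already forces the covariance sums to decay exponentially with distance, which gives (\ref{intro}) with a high moment of the increments of $g$. We then use hypercontractivity to reduce that moment to the second.

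Section~\ref{sec_prelim} contains the definitions and a formula for the optimal variance. Section~\ref{sec_ex} shows that the rule of \cite{LR} has to be changed under dependence, and that a spectral gap is not enough. The main theorem is in Section~\ref{sec_main}. Section~\ref{sec_choice} constructs selection probabilities for additive functions, and Section~\ref{sec_thresholds} treats the Ising and hard-core models. The proof of one proposition is postponed to Section~\ref{sec_proof}.

\section{Preliminaries}\label{sec_prelim}

Let $V=\{1,\dots,d\}$, let $\pi$ be a probability measure on $\prod_{i\in V}\mathcal X_i$, and let $X\sim\pi$. We also call the elements of $V$ sites. Write $\|\cdot\|_p$ for the $L^p$ norm and $\|\cdot\|=\|\cdot\|_2$. The operators
\[
P_ig:=\E(g\mid X_{-i}),\qquad D_i:=I-P_i
\]
are orthogonal projections of $L^2(\pi)$, and $\|D_ig\|^2=\E\Var(g\mid X_{-i})$. The kernel $P_\alpha=\sum_i\alpha_iP_i$ describes one step of the following algorithm.

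\begin{alg}[\texttt{RSG($\alpha$)}] From the current state $x$:
\begin{enumerate}
\item Draw a site $i$ from the probability vector $\alpha$.
\item Replace $x_i$ by a draw from $\pi(\cdot\mid x_{-i})$.
\end{enumerate}
\end{alg}

For $f\in L^2(\pi)$ and the stationary chain $(X^{(n)})$, put
\[
\sigma^2(f,\alpha):=\lim_{N\to\infty}\frac1N\Var\sum_{n=1}^Nf(X^{(n)}),\qquad \sopt(f):=\inf_\alpha\sigma^2(f,\alpha),
\]
where the infimum is over probability vectors with positive entries. The spectral theorem gives the usual variational formula (cf.\ \cite{KV}) $\sigma^2(f,\alpha)=2\Phi(f,\alpha)-\Var f$, with
\begin{equation}\label{Phi}
\Phi(f,\alpha):=\sup_{g\in L^2(\pi)}\Big\{2\Cov(f,g)-\sum_i\alpha_i\|D_ig\|^2\Big\}.
\end{equation}
Taking $g=f$ shows that $\Phi\ge\Var f$, so $\Phi\le\sigma^2\le2\Phi$. Define
\[
\|f\|_*:=\sup\big\{\Cov(f,g):\ \|D_jg\|\le1\text{ for every }j\big\}.
\]
The next lemma holds for any target. It is an analogue of Elfving's theorem on optimal designs \cite{Elfving}.

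\begin{lemma}\label{elfving}
\begin{itemize}
\item[(a)] $\sopt(f)=2\|f\|_*^2-\Var f\ge\|f\|_*^2$. Some $\alpha$ with $\min_i\alpha_i\ge1/(2d)$ has $\sigma^2(f,\alpha)\le4\|f\|_*^2$.
\item[(b)] If $|\Cov(f,g)|\le w\sum_j\alpha_j\|D_jg\|$ for all $g$, then $\Phi(f,\alpha)\le w^2$.
\end{itemize}
\end{lemma}

\begin{proof}
The expression in braces in (\ref{Phi}) is affine in $\alpha$, and continuous and concave in $g$. By Sion's minimax theorem, the minimum of $\Phi(f,\cdot)$ over the closed simplex is
\[
\sup_g\big\{2\Cov(f,g)-\max_j\|D_jg\|^2\big\}=\|f\|_*^2 .
\]
Replacing $\alpha_i$ by $(1-\varepsilon)\alpha_i+\varepsilon/d$ multiplies $\Phi$ by at most $1/(1-\varepsilon)$. Letting $\varepsilon\to0$, and taking $\varepsilon=1/2$, gives (a). For (b), use $(\sum_j\alpha_j\|D_jg\|)^2\le\sum_j\alpha_j\|D_jg\|^2$ in (\ref{Phi}).
\end{proof}

\begin{example}\label{product}
For a product target, the Doob martingale of $f$ has increments $\E(D_if\mid X_1,\dots,X_i)$. Hence
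\begin{equation}\label{ES}
|\Cov(f,g)|\le\sum_i\|D_if\|\,\|D_ig\|,\qquad\text{and so}\qquad \|f\|_*\le\sum_i\|D_if\|.
\end{equation}
For $f=\sum_ia_iX_i$ and $s_i^2=\Var X_i>0$, the test function $g=\sum_i\operatorname{sign}(a_i)X_i/s_i$ gives equality. The optimal probabilities are $\alpha_i\propto|a_i|s_i$, as in \cite{LR}.
\end{example}

From now on we consider the following targets. A \emph{pinning} $\tau$ is an event $\{X_S=x_S\}$ of positive probability, where $S\subseteq V$ may be empty. Sites outside $S$ are \emph{free}. A superscript $\tau$ denotes conditioning on $\tau$.

\begin{ass}\label{ass}
The sets $\mathcal X_i$ are finite, and the following hold for some $\Delta\ge2$ and $0<b\le1/2$.
\begin{itemize}
\item[(i)] $\pi(x)\propto\prod_Aw_A(x_A)$, where $w_A\ge0$ and $A$ ranges over the cliques of a graph $G$ on $V$ with degrees at most $\Delta$.
\item[(ii)] Each probability $\pi^\tau(X_i=a)$ is either $0$ or at least $b$.
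\item[(iii)] The support of each $\pi^\tau$ is connected under changes of one coordinate.
\end{itemize}
\end{ass}

Conditions (ii) and (iii) are those of \cite{CLV21}. They are automatic when the $\log w_A$ are bounded, with $b$ depending only on that bound, $\Delta$ and $\max_i|\mathcal X_i|$. They also allow hard constraints.

Functions are considered on the support of $\pi$. Distances are measured in $G$, and the closed ball $B(i,r)$ has at most $\Delta^{r+1}$ sites. The connected components of the subgraph induced by the free sites are called \emph{free components}. They are independent under $\pi^\tau$. In particular, $P_i$ and $P_j$ commute unless $i$ and $j$ are adjacent.

\begin{defi}
With $\varphi,\psi$ ranging over functions with values in $[-1,1]$, let
\[
\rho^\tau(i,j):=\max_{\varphi,\psi}\Cov^\tau\big(\varphi(X_i),\psi(X_j)\big).
\]
The \emph{susceptibility} of $\pi$ is $\chi(\pi):=\max_{\tau,i}\sum_{j\in V}\rho^\tau(i,j)$.
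\end{defi}

For coordinates with values $\pm1$, $\rho^\tau(i,j)$ is simply $|\Cov^\tau(X_i,X_j)|$.

\section{A cautionary example}\label{sec_ex}

\begin{example}
Let $G$ be the complete binary tree of depth $n$. Give the root $o$ a uniform sign, and let every other site copy its parent with probability $(1+\theta)/2$, where $0<\theta<1$. This is a ferromagnetic Ising model. Take $f=X_o$, so that $\Cov(f,X_j)=\theta^{\dist(o,j)}$.

The product rule gives all the weight to $o$. Suppose that, to retain irreducibility, we give weight $1/(2d)$ to each other site. Taking $g$ in (\ref{Phi}) to be a multiple of the sign at a child of $o$ gives $\sigma^2(f,\alpha)\ge2d\theta^2$. So the variance is of order $d$ however weak the dependence is.

Next, the test function $g=\sum_jX_j$ in Lemma~\ref{elfving} gives
\[
\sopt(f)\ge\Big(\sum_{k=0}^n(2\theta)^k\Big)^2,
\]
which is unbounded in $n$ when $\theta\ge1/2$. On the other hand, the uniform scan has a spectral gap of order $1/d$ for every $\theta<1/\sqrt2$ \cite{BKMP}, just as for a product target. Thus for $1/2\le\theta<1/\sqrt2$ the sampler relaxes at the optimal rate, and yet no selection probabilities give a bounded variance. For $\theta<1/2$ such probabilities exist, by Corollary~\ref{ising}.
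\end{example}

\section{Dimension-free asymptotic variance}\label{sec_main}

Our main result is as follows.

\begin{thm}\label{main}
Let $\pi$ satisfy Assumption~\ref{ass}.
\begin{itemize}
\item[(a)] If $\chi(\pi)\le\chi$, then there is $C=C(\Delta,b,\chi)$ such that for all $f$ and $g$,
\[
|\Cov(f,g)|\le C\Big(\sum_i\|D_if\|\Big)\max_j\|D_jg\|.
\]
Consequently, for every $f$ there is $\alpha$ with $\min_i\alpha_i\ge1/(2d)$ and
\[
\sigma^2(f,\alpha)\le4C^2\Big(\sum_i\|D_if\|\Big)^2 .
\]
\item[(b)] There are a pinning $\tau$, a site $i$ and a value $a$ such that, for the target $\pi^\tau$,
\[
\sopt\big(\I\{X_i=a\}\big)\ge b^2\chi(\pi)^2 .
\]
\end{itemize}
\end{thm}

Pinning preserves Assumption~\ref{ass} and does not increase the susceptibility. The theorem therefore gives the following characterisation.

\begin{cor}\label{equiv}
For a family of targets satisfying Assumption~\ref{ass} with the same $\Delta$ and $b$, the following are equivalent.
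\begin{itemize}
\item[(i)] The susceptibilities are bounded.
\item[(ii)] $\sopt(\I\{X_i=a\})$ is bounded over all $i$, $a$ and all targets $\pi^\tau$ with $\pi$ in the family.
\item[(iii)] There is $C$ such that $\sopt(f)\le C(\sum_i\|D_if\|)^2$ for all $f$ and all these targets.
\end{itemize}
\end{cor}

\begin{remark}
\begin{enumerate}
\item By (\ref{Phi}), no $\alpha$ reduces $\Phi$ by more than a factor $d$ relative to the uniform scan. For functions of one coordinate, part (a) gives a gain of this largest possible order. Since $\alpha_i\ge1/(2d)$, at least half of the spectral gap of the uniform scan is retained.
\item Let $\eta$ be the largest absolute row sum, over all $\tau$, of the influence matrix $\pi^\tau(X_j=a'\mid X_i=a)-\pi^\tau(X_j=a')$, $j\ne i$. Then $\chi(\pi)\le1+\eta$. Known bounds on $\eta$ thus make (a) applicable, for instance, to proper colourings with more than $11\Delta/6$ colours \cite{BCCPSV}.
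\item Suppose each $P_i$ is replaced by a reversible Metropolis step whose Dirichlet form lies between $\gamma\|D_ig\|^2$ and $2\|D_ig\|^2$, for a fixed $\gamma>0$. Then $\Phi$ changes by a factor between $1/2$ and $1/\gamma$, so Corollary~\ref{equiv} also holds for Metropolis-within-Gibbs.
\item The constant given by our proof is very large. The theorem concerns the dependence on $d$ and $f$.
\end{enumerate}
\end{remark}

We now prepare for the proof of (a). We may take $\chi\ge1$. All constants depend only on $(\Delta,b,\chi)$, and $C$ may change from line to line. For a function $g$ put
\[
u^\tau(g,i):=\max_{|\varphi|\le1}\Cov^\tau(\varphi(X_i),g)=\E^\tau\big|\E^\tau(g\mid X_i)-\E^\tau g\big| .
\]
Thus $u^\tau(\psi(X_j),i)\le\rho^\tau(i,j)$ when $|\psi|\le1$. By Assumption~\ref{ass}(ii),
\begin{equation}\label{sup}
\big|\E^\tau(g\mid X_i)-\E^\tau g\big|\le u^\tau(g,i)/b .
\end{equation}
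For $U\subseteq V$ write $D_Ug:=g-\E(g\mid X_{V\setminus U})$.

\begin{lemma}\label{local}
For every $U$ we have $|D_Ug|\le2b^{-|U|}\sum_{j\in U}\E(|D_jg|\mid X_{V\setminus U})$. If $U$ is the free component of $i$ under $\tau$, then $u^\tau(g,i)\le\E^\tau|D_Ug|$.
\end{lemma}

\begin{proof}
Fix $X_{V\setminus U}$, and join two possible configurations by a self-avoiding path of single-site changes in $U$. A step from $x$ to $x'$ at site $j$ changes $g$ by $D_jg(x')-D_jg(x)$. Each pair $(x,j)$ occurs at most twice, and each $x$ has conditional probability at least $b^{|U|}$. This bounds the oscillation of $g$ and proves the first claim. For the second, $X_U$ and $X_{V\setminus U}$ are independent under $\pi^\tau$, so $\Cov^\tau(\varphi(X_i),g)=\E^\tau[\varphi(X_i)D_Ug]$.
\end{proof}

We shall reveal coordinates at random times. Fix a pinning $\tau_0$ and a set $O\subseteq V$. Draw $X\sim\pi^{\tau_0}$ and, independently, give each site of $O$ an exponential clock of rate one. Let $\tau_t$ extend $\tau_0$ by pinning, at their values in $X$, the sites whose clocks have rung by time $t$. Then $(\tau_t)$ is a Markov chain on the finite set of pinnings, in which each free site of $O$ is pinned at rate one to a value drawn from its current marginal. We call it the \emph{revealing process}, and write $\E_t,\Cov_t,u_t,\rho_t$ for quantities conditional on $\tau_t$. Unless stated otherwise, $\tau_0$ is empty and $O=V$.

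\begin{lemma}\label{flow}
For any $\tau_0$ and $O$, and for $0\le t\le T$,
\begin{align}
|\Cov_t(f,g)|&\le\E_t|\Cov_T(f,g)|+\frac1b\int_t^T\E_t\sum_{k\in O}u_s(f,k)\,u_s(g,k)\,ds,\label{F1}\\
u_t(g,i)&\le\E_t\,u_T(g,i)+\frac1b\int_t^T\E_t\sum_{k\in O}\rho_s(i,k)\,u_s(g,k)\,ds,\label{F2}\\
\rho_t(i,j)&\le\E_t\,\rho_T(i,j)+\frac1b\int_t^T\E_t\sum_{k\in O}\rho_s(i,k)\,\rho_s(k,j)\,ds.\label{F3}
\end{align}
\end{lemma}

\begin{proof}
By the law of total covariance, the generator of $(\tau_t)$ maps $\Cov^\tau(f,g)$ to
\[
-\sum_{k\in O}\Cov^\tau\big(\E^\tau(f\mid X_k),\E^\tau(g\mid X_k)\big).
\]
By (\ref{sup}), the $k$th term has modulus at most $u^\tau(f,k)u^\tau(g,k)/b$. Dynkin's formula gives (\ref{F1}). Take $f=\varphi(X_i)$ and maximise to get (\ref{F2}). Then take $g=\psi(X_j)$ and maximise to get (\ref{F3}).
\end{proof}

When $O=V$, the free components at time $T$ are independent of $X$, and a given connected set $U$ is one of them with probability at most $e^{-T|U|}$. At most $\Delta^{2m}$ connected sets of size $m$ contain a given site. So for each $p\ge1$ there is $T_p$, depending only on $(p,\Delta,b)$, such that
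\begin{equation}\label{shatter}
\sum_{U\ni j,\ U\text{ connected}}e^{-T_p|U|/p}\,(2/b)^{4|U|}\le1\qquad\text{for every }j.
\end{equation}

The following finite-range inequality is proved in Section~\ref{sec_proof}.

\begin{prop}\label{contract}
There are an integer $R\ge1$ and a constant $C$ such that, for every $\tau$, $i$ and $g$,
\begin{equation}\label{rec}
u^\tau(g,i)\le C\sum_{j\in B(i,R)}\E^\tau|D_jg|+\sum_{\tau',k}K(\tau,i;\tau',k)\,u^{\tau'}(g,k).
\end{equation}
Here $k\in B(i,R)$, and $\tau'$ extends $\tau$ by pinning a possibly empty subset of $B(i,R)$. The coefficients are nonnegative, do not depend on $g$, and satisfy $\sum_{\tau',k}K(\tau,i;\tau',k)\le1/4$.
\end{prop}

Fix this $R$, and put $p:=\Delta^{R+1}\log_2(1/b)$. Then $p\ge2$ and $\Delta^{R+1}\le2^p$.

\begin{lemma}\label{decay}
Let $n\ge0$ be an integer. For every $\tau$ and $i$,
\begin{equation}\label{expdecay}
\sum_{j:\,\dist(i,j)>nR}\rho^\tau(i,j)\le\frac\chi b\,4^{-n}.
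\end{equation}
If $\tau'$ extends $\tau$ on a nonempty set $\Lambda$ at distance more than $nR$ from $i$, and $|\varphi|\le1$, then
\begin{equation}\label{ssm}
\big|\E^{\tau'}\varphi(X_i)-\E^\tau\varphi(X_i)\big|\le\frac\chi{b^2}\,4^{-n}(1+\log|\Lambda|).
\end{equation}
\end{lemma}

\begin{proof}
Let $g=\sum_{\dist(i,j)>nR}\psi_j(X_j)$ with $|\psi_j|\le1$. Then $D_jg=0$ for $j\in B(i,nR)$, and $u^{\tau'}(g,k)\le\chi$ for all $\tau'$ and $k$. Applying (\ref{rec}) $n$ times gives $u^\tau(g,i)\le\chi4^{-n}$. For each value $a$, a suitable choice of the $\psi_j$ now yields
\[
\sum_{\dist(i,j)>nR}\max_\psi\Cov^\tau\big(\I\{X_i=a\},\psi(X_j)\big)\le\chi4^{-n}.
\]
At most $1/b$ values $a$ are possible, and
\begin{equation}\label{split}
\rho^\tau(i,j)\le\sum_a\max_\psi\Cov^\tau\big(\I\{X_i=a\},\psi(X_j)\big).
\end{equation}
This proves (\ref{expdecay}).

For (\ref{ssm}), pass from $\tau$ to $\tau'$ by pinning the sites of $\Lambda$ in a uniformly random order. When $m$ sites remain, (\ref{sup}) and (\ref{expdecay}) bound the mean absolute change in the expectation of $\varphi(X_i)$ at the next step by $\chi4^{-n}/(b^2m)$. Sum over $m$.
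\end{proof}

We can now prove the covariance inequality with $L^p$ in place of $L^2$.

\begin{lemma}\label{Lp}
For all $f$ and $g$, $\ |\Cov(f,g)|\le C\big(\sum_i\|D_if\|\big)\max_j\|D_jg\|_p$.
\end{lemma}

\begin{proof}
Let $(y_k)$ be nonnegative random variables, with arbitrary dependence on $\tau_s$. Split the component of $i$ in $G$ into $B(i,R)$ and the shells $nR<\dist(i,k)\le(n+1)R$, $n\ge1$. Counting the ball as $n=0$, the $n$th part has at most $2^{p(n+1)}$ sites. The maximum of $y_k$ over it therefore has $L^p$ norm at most $2^{n+1}\max_k\|y_k\|_p$. By (\ref{expdecay}),
\[
\max_i\Big\|\sum_k\rho_s(i,k)y_k\Big\|_p\le\frac{4\chi}b\max_k\|y_k\|_p .
\]
Let $q=p/(p-1)\le2$. Since $\rho_s$ is symmetric, duality gives
\[
\sum_i\Big\|\sum_k\rho_s(i,k)y_k\Big\|_q\le\frac{4\chi}b\sum_k\|y_k\|_q .
\]
Take $T=T_p$, and set $M_t=\max_i\|u_t(g,i)\|_p$ and $S_t=\sum_i\|u_t(f,i)\|_q$. Taking norms in (\ref{F2}) and applying Gronwall's lemma gives
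\[
M_t\le e^{4\chi T/b^2}M_T,\qquad S_t\le e^{4\chi T/b^2}S_T .
\]

To bound the terminal values, sum over the possible free components $U$ of $i$. Lemma~\ref{local} and the independence of the clocks and $X$ give
\[
\|u_T(g,i)\|_p\le\sum_{U\ni i}e^{-T|U|/p}\,2b^{-|U|}\sum_{j\in U}\|D_jg\|_p ,
\]
and the same holds with $(f,q)$ in place of $(g,p)$. By (\ref{shatter}), $M_T\le\max_j\|D_jg\|_p$ and $S_T\le\sum_j\|D_jf\|$.

Finally, apply (\ref{ES}) under $\pi^{\tau_T}$, treating each free component as one coordinate. Averaging with the Cauchy--Schwarz inequality, and using Lemma~\ref{local} and (\ref{shatter}), we get
\[
\E|\Cov_T(f,g)|\le\sum_{U\text{ connected}}e^{-T|U|}\|D_Uf\|\,\|D_Ug\|\le\Big(\sum_i\|D_if\|\Big)\max_j\|D_jg\|.
\]
By H\"older's inequality, the integrand of (\ref{F1}) with $t=0$ is at most $S_sM_s$. The lemma follows.
\end{proof}

To pass from $L^p$ to $L^2$ we need a log-Sobolev inequality. It is essentially due to Chen, Liu and Vigoda \cite{CLV21}, and we include a proof for the present setting. Write $\Ent F=\E F\log F-\E F\log\E F$.

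\begin{lemma}\label{lsi}
There is a constant $c$ such that $\Ent(g^2)\le c\sum_j\|D_jg\|^2$ for all $g$.
\end{lemma}

\begin{proof}
Fix $\tau$ and a probability measure $\mu\ll\pi^\tau$. Let $a_k$ be the $\ell^1$ distance between the marginals $\mu_k$ and $\pi^\tau_k$. Choose $|\varphi_k|\le1$ so that $h=\sum_ka_k\varphi_k(X_k)$ satisfies $\mu(h)-\E^\tau h=\sum_ka_k^2$.

Reveal the sites in decreasing order of $a_k$. By (\ref{sup}), the martingale increment of $h$ at site $k$ has modulus at most $\chi a_k/b$. The variational formula for relative entropy and the Azuma--Hoeffding bound give, for $s>0$,
\[
s\sum_ka_k^2\le\KL(\mu\|\pi^\tau)+\frac{s^2\chi^2}{2b^2}\sum_ka_k^2 .
\]
Take $s=b^2/\chi^2$. Since relative entropy is at most the chi-square divergence, $\KL(\mu_k\|\pi_k^\tau)\le a_k^2/b$. Hence
\[
\sum_k\KL(\mu_k\|\pi^\tau_k)\le\kappa\KL(\mu\|\pi^\tau),\qquad\kappa:=2\chi^2/b^3 .
\]
The generator of the revealing process maps $\Ent^\tau(g^2)$ to $-\sum_k\Ent^\tau\E^\tau(g^2\mid X_k)$. By the last display this is at least $-\kappa\Ent^\tau(g^2)$. So $\Ent(g^2)\le e^{\kappa T}\,\E\Ent^{\tau_T}(g^2)$.

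Take $T=T_1$. Entropy tensorises over the free components. On a finite space whose atoms have mass at least $m$, Rothaus' lemma \cite{Rothaus} gives
\[
\Ent(g^2)\le\Ent\big((g-\E g)^2\big)+2\Var g\le(2+\log(1/m))\Var g .
\]
Therefore, by Lemma~\ref{local} and (\ref{shatter}),
\[
\E\Ent^{\tau_T}(g^2)\le\sum_{U\text{ connected}}e^{-T|U|}\big(2+|U|\log(1/b)\big)\|D_Ug\|^2\le\sum_j\|D_jg\|^2. \qedhere
\]
\end{proof}

Let $L=\sum_jD_j$, so that $H_t=e^{-tL}$ is the uniform scan in continuous time. Put $p(t)=1+e^{4t/c}$. By Gross's theorem for reversible semigroups \cite{Gross, DSC}, Lemma~\ref{lsi} implies
\begin{equation}\label{hyper}
\|H_{t-s}h\|_{p(t)}\le\|h\|_{p(s)},\qquad0\le s\le t.
\end{equation}
Define $t_*$ by $p(t_*)=p$. Let $W$ be the transition matrix of the lazy walk on $G$ that moves to each neighbour with probability $1/(2\Delta)$. The nonnegative matrix $\Gamma:=\exp(4\Delta t_*W)$ has row sums $e^{4\Delta t_*}$.

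\begin{lemma}\label{smooth}
For $0\le t\le t_*$, $\ \|D_iH_tg\|_{p(t)}\le\sum_j\Gamma_{ij}\|D_jg\|$.
\end{lemma}

\begin{proof}
Since $D_i$ and $D_j$ commute unless $j$ is a neighbour of $i$, Duhamel's formula reads
\[
D_iH_tg=H_tD_ig+\int_0^tH_{t-s}\sum_{j\sim i}(D_jD_i-D_iD_j)H_sg\,ds .
\]
Put $y_i(t)=\|D_iH_tg\|_{p(t)}$. Each $D_j$ has norm at most $2$ on $L^{p(s)}$, so (\ref{hyper}) gives
\[
y_i(t)\le y_i(0)+2\int_0^t\sum_{j\sim i}\big(y_i(s)+y_j(s)\big)ds\le y_i(0)+4\Delta\int_0^t(Wy(s))_i\,ds .
\]
Iterating, $y(t)\le\exp(4\Delta tW)y(0)\le\Gamma y(0)$ entrywise. Finally, $p(0)=2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Differentiating $\Cov(f,H_tg)$ gives
\begin{equation}\label{interp}
\Cov(f,g)=\Cov(f,H_{t_*}g)+\int_0^{t_*}\sum_i\E\big[D_if\;D_iH_tg\big]\,dt .
\end{equation}
By Lemma~\ref{smooth}, both $\|D_iH_{t_*}g\|_p$ and $\|D_iH_tg\|$ are at most $e^{4\Delta t_*}\max_j\|D_jg\|$. Apply Lemma~\ref{Lp} to the first term of (\ref{interp}) and the Cauchy--Schwarz inequality to the second. This proves the covariance inequality, that is, $\|f\|_*\le C\sum_i\|D_if\|$. Lemma~\ref{elfving}(a) completes the proof of (a).

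For (b), choose $\tau$ and $i$ attaining $\chi(\pi)$, and work with the target $\pi^\tau$. Every $g=\sum_j\psi_j(X_j)$ with $|\psi_j|\le1$ has $\|D_jg\|\le1$ for all $j$. Summing (\ref{split}) over $j$ therefore gives $\chi(\pi)\le b^{-1}\max_a\|\I\{X_i=a\}\|_*$. Apply Lemma~\ref{elfving}(a).
\end{proof}

\section{A specific choice of selection probabilities}\label{sec_choice}

Theorem~\ref{main} obtains $\alpha$ from a minimax argument. We now return to the linear functions of \cite{LR}, and more generally to additive ones. We show that the product rule can be repaired by drawing a site according to the size of its term in $f$, and then displacing it by a short random walk. The walk does not depend on the state of the sampler and needs no pilot run.

Call $\pi$ \emph{locally extendable} if $|\mathcal X_i|\le1/b$ for all $i$, and every $x_S$ with $w_A(x_A)>0$ for all cliques $A\subseteq S$ is a pinning. The second condition holds for positive factors, for the hard-core model, and for colourings with more than $\Delta$ colours. Running times below count evaluations of factors, queries for neighbours, arithmetic operations and random draws at unit cost.

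\begin{thm}\label{choice}
Let $\pi$ satisfy Assumption~\ref{ass} and be locally extendable, with $\chi(\pi)\le\chi$. There are probability vectors $\alpha^{(1)},\dots,\alpha^{(d)}$ and a constant $C=C(\Delta,b,\chi)$ such that:
\begin{itemize}
\item[(a)] Given $i$, a site can be drawn from $\alpha^{(i)}$ in expected time at most $C$.
\item[(b)] If $f=\sum_ia_i\varphi_i(X_i)$ with $|\varphi_i|\le1$, and $\alpha\propto\sum_i|a_i|\alpha^{(i)}$, then $\sigma^2(f,\alpha)\le C(\sum_i|a_i|)^2$.
\end{itemize}
\end{thm}

\begin{proof}
We first replace the kernel $K$ of Proposition~\ref{contract} by one that can be computed locally. Fix $(\tau,i)$, and let $B=B(i,R)$ and $R'>R$. Extend $\tau$ to a pinning $\hat\tau$ by fixing all free sites at distance $R'$ from $i$. By local extendability, $\hat\tau$ can be found by a search of bounded size. The law of $X_B$ under $\hat\tau$ involves only factors inside $B(i,R')$, so it can be computed by enumeration.

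Couple the laws of $X_B$ under $\tau$ and $\hat\tau$ one site at a time. As long as the two configurations agree, (\ref{ssm}) applies with $|\Lambda|\le\Delta^{R'}$. Hence the total variation distance between these laws tends to zero as $R'\to\infty$, at a rate depending only on $(\Delta,b,\chi)$. Their atoms have mass at least $b^{|B|}$, so for large $R'$ they have the same support and the ratios of their atoms are uniformly close to one.

By the explicit formula (\ref{K}) below, $K(\tau,i;\cdot)$ has boundedly many entries. They are continuous functions of the law of $X_B$, determined by the graph on $B$ and its pinned sites. Evaluate them at the computed law and add a small constant to each. For a sufficiently large constant $R'$, this gives a kernel $\widetilde K\ge K$ with row sums at most $1/3$. Complete $3\widetilde K$ to a stochastic kernel $\widehat K$ by adding holding probabilities.

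Define $\alpha^{(i)}$ as the law of the output of the following procedure.
\begin{enumerate}
\item Draw $n\ge0$ with probability $\frac13(\frac23)^n$.
\item Run $\widehat K$ for $n$ steps from the empty pinning and the site $i$, reaching $(\tau,k)$.
\item Draw $j$ uniformly from $B(k,R)$.
\item Run the walk $W$ from $j$ for a Poisson$(4\Delta t_*)$ number of steps, and output its position.
\end{enumerate}
After $n$ steps at most $n\Delta^{R+1}$ sites are pinned. The cost of step 2 is thus polynomial in $n$, which proves (a).

Such a pinning has probability at least $b^{n\Delta^{R+1}}=2^{-np}$, so $\E^\tau|D_jg|\le2^n\|D_jg\|_p$ by H\"older's inequality. Iterate (\ref{rec}). The remainder tends to zero, and $K^n\le3^{-n}\widehat K^n$. If $\nu$ denotes the law of $j$ in step 3, we obtain, for $|\varphi|\le1$,
\begin{align*}
|\Cov(\varphi(X_i),g)|&\le C\sum_{n\ge0}\Big(\frac23\Big)^n\sum_{\tau,k}\widehat K^n(\emptyset,i;\tau,k)\sum_{j\in B(k,R)}\|D_jg\|_p\\
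&\le C\sum_j\nu_j\|D_jg\|_p .
\end{align*}
Use this bound for the first term of (\ref{interp}), with $f=\varphi(X_i)$. The second term involves only the site $i$, and $\nu_i\ge1/(3\Delta^{R+1})$. Since $\nu\Gamma=e^{4\Delta t_*}\alpha^{(i)}$, Lemma~\ref{smooth} gives
\[
|\Cov(\varphi(X_i),g)|\le C\sum_j\alpha^{(i)}_j\|D_jg\| .
\]
Sum over $i$ with weights $|a_i|$, and apply Lemma~\ref{elfving}(b).
\end{proof}

\begin{remark}
The operator $P_\alpha$ is positive semidefinite, so a stationary average of length $N$ has variance at most $\sigma^2(f,\alpha)/N$ for every $N$. By Lemma~\ref{lsi} and \cite{DSC}, the uniform scan mixes in $O(d\log d)$ steps from any point of the support. Under the assumptions of Theorem~\ref{choice}, a single-site marginal can therefore be estimated to within $\varepsilon$, with probability $0.9$, in expected time $O(d\log d+\varepsilon^{-2})$. The theorem removes the dimension from the cost of averaging, but not from the burn-in.
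\end{remark}

\section{Two exact thresholds}\label{sec_thresholds}

For the following two models, the pinnings can be removed from Corollary~\ref{equiv}. Consider first the ferromagnetic Ising model $\pi(x)\propto\exp(\beta\sum_{i\sim j}x_ix_j)$ on $\{-1,1\}^V$, with $\beta\ge0$.

\begin{cor}\label{ising}
Fix $\beta$ and a family of graphs of bounded degree. Then $\max_i\sopt(X_i)$ is bounded over the family if and only if $\max_i\sum_j\E X_iX_j$ is bounded. For the finite subgraphs of an infinite, connected, locally finite, vertex-transitive graph, this happens if and only if $\beta$ is smaller than the critical inverse temperature $\beta_c$.
\end{cor}

\begin{proof}
Assumption~\ref{ass} holds with $b=1/(1+e^{2\beta\Delta})$. Under arbitrary external fields, and hence under pinnings, $\Cov(X_i,X_j)$ is nonnegative by the FKG inequality. It is at most its zero-field value, by the inequality of Ding, Song and Sun \cite{DSS}. So $\chi(\pi)=\max_i\sum_j\E X_iX_j$, and Theorem~\ref{main}(a) gives one implication. The test function $\sum_jX_j$ gives $\sopt(X_i)\ge(\sum_j\E X_iX_j)^2$, which is the other.

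By Griffiths' inequality, the supremum of $\chi(\pi)$ over finite subgraphs is the infinite-volume susceptibility. On a transitive graph this is finite exactly when $\beta<\beta_c$ \cite{ABF, DCT}.
\end{proof}

The hard-core model gives each independent set $I$ of $G$ a probability proportional to $\lambda^{|I|}$, and $X_i=\I\{i\in I\}$. For $\Delta\ge3$ let $\lambda_c=(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta$.

\begin{cor}
Fix $\Delta\ge3$ and $\lambda>0$. Then $\sopt(X_i)$ is bounded over all graphs with degrees at most $\Delta$, and all sites $i$, if and only if $\lambda<\lambda_c$.
\end{cor}

\begin{proof}
Assumption~\ref{ass} holds with $b$ depending only on $\lambda$ and $\Delta$. Apart from constant coordinates, a pinned hard-core model is a hard-core model on an induced subgraph. By Corollary~\ref{equiv}, it suffices to decide when the susceptibilities are bounded. For $\lambda<\lambda_c$ they are, by the bound on total influence in \cite{CLV20}.

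Suppose they are bounded for some $\lambda\ge\lambda_c$. On the $(\Delta-1)$-ary tree of depth $n$ with vacant leaves, the odds $z_n$ that the root is occupied satisfy $z_0=0$ and
\[
z_{n+1}=h(z_n),\qquad h(z):=\lambda(1+z)^{1-\Delta}.
\]
With occupied leaves the odds are $z_{n-1}$. By (\ref{ssm}), $z_n-z_{n-1}$ tends to zero exponentially, so $z_n$ converges to the fixed point $z_*$ of $h$. These differences are nonzero, since $h$ is injective. Their successive ratios therefore tend to $h'(z_*)$. But $|h'(z_*)|=(\Delta-1)z_*/(1+z_*)\ge1$ when $\lambda\ge\lambda_c$, which contradicts exponential decay.
\end{proof}

\section{Proof of Proposition~\ref{contract}}\label{sec_proof}

A bound on the susceptibility says nothing directly about where the covariances are located, and their location may change with the pinning. We first show that they cannot lie far away. Throughout this section $T=\log(2\Delta)$, and we use only Lemmas~\ref{local} and~\ref{flow}.

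\begin{lemma}\label{tight}
For every $\varepsilon>0$ there is an integer $r=r(\varepsilon,\Delta,b,\chi)\ge1$ such that $\sum_{j:\,\dist(i,j)\ge r}\rho^\tau(i,j)\le\varepsilon$ for all $\tau$ and $i$.
\end{lemma}

\begin{proof}
Run the revealing process from $\tau_0=\tau$ with $O=V$. For real $r,\ell\ge1$ define
\[
F_t(i,r):=\sum_{j:\,\dist(i,j)\ge r}\rho_t(i,j),\qquad N_t(\ell):=\sup_{m\ge1}\ \max_i\|F_t(i,\ell m)\|_m .
\]
The order $m$ of the moment grows with the radius, which will pay for a maximum over a ball. Clearly $N_t(\ell)\le\chi$.

The variable $F_T(i,r)$ vanishes unless a self-avoiding path of $\lceil r\rceil$ steps from $i$ consists of free sites. This has probability at most $(\Delta e^{-T})^{\lceil r\rceil}\le2^{-r}$. Hence $N_T(\ell)\le\chi2^{-\ell}$.

Separating the sites $k$ with $\dist(i,k)\ge r$ from the others gives
\[
\sum_{j:\,\dist(i,j)\ge r+r'}\ \sum_k\rho_s(i,k)\rho_s(k,j)\le\chi F_s(i,r)+\chi\max_{k:\,\dist(i,k)<r}F_s(k,r').
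\]
Take $r=\ell m$ and $r'=\ell r$, so that $r+r'\le2\ell^2m$. The maximum is over at most $\Delta^{2r}$ sites. Its $L^m$ norm is at most its $L^r$ norm, which is at most $\Delta^2N_s(\ell)$. Sum (\ref{F3}) over $j$ and take $L^m$ norms. With $\gamma=\chi(1+\Delta^2)/b$, we obtain
\[
N_t(2\ell^2)\le\chi2^{-\ell}+\gamma\int_t^TN_s(\ell)\,ds,\qquad0\le t\le T.
\]
Let $\ell_0$ be a positive integer and $\ell_{n+1}=2\ell_n^2$. By induction,
\[
N_t(\ell_n)\le\chi2^{-\ell_0}e^{\gamma(T-t)}+\chi\,\frac{\gamma^n(T-t)^n}{n!}.
\]
Choose $\ell_0$ and $n$ so that this is at most $\varepsilon$ at $t=0$. Since $F_0$ is deterministic, $F_0(i,\ell_n)\le N_0(\ell_n)\le\varepsilon$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{contract}]
Take $r$ from Lemma~\ref{tight} with $\varepsilon=b/(8T)$, and choose an integer $R>r$ with $\Delta^r2^{r-R}\le1/8$. Run the revealing process from $\tau_0=\tau$ on the annulus
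\[
O=\{k:\ r\le\dist(i,k)\le R\}.
\]
Let $\mathcal E$ be the event that, at time $T$, the free component of $i$ contains a site at distance $R$ from $i$. On $\mathcal E$, some self-avoiding path of $R-r$ steps in $O$, starting at distance $r$ from $i$, consists of sites whose clocks have not rung. Therefore
\[
\PP(\mathcal E)\le\Delta^r(\Delta e^{-T})^{R-r}\le1/8 .
\]
Outside $\mathcal E$, either $i$ is pinned or its free component lies in $B(i,R)$. Lemma~\ref{local} then gives
\[
\E\big[u_T(g,i)\,\I_{\mathcal E^c}\big]\le2b^{-\Delta^{R+1}}\sum_{j\in B(i,R)}\E^\tau|D_jg| .
\]
Substituting this into (\ref{F2}) with $t=0$ yields (\ref{rec}), with
\begin{equation}\label{K}
K(\tau,i;\tau',k)=\I\{k=i\}\,\PP(\tau_T=\tau',\,\mathcal E)+\I\{k\in O\}\,\frac{\rho^{\tau'}(i,k)}b\int_0^T\PP(\tau_s=\tau')\,ds .
\end{equation}
Summed over $\tau'$ and $k$, the first term contributes $\PP(\mathcal E)\le1/8$. By Lemma~\ref{tight}, the second contributes at most $T\varepsilon/b=1/8$.
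\end{proof}

\end{document}
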